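# Minimax Rates of $k$-Monotone Estimation in the Sup-norm under Multistage Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the design is fixed in advance, a $k$-monotone constraint does not improve the sup-norm minimax rate over a Hölder class of order $r\in(k-1,k]$. This paper determines what happens when the design is chosen in $B$ stages. For Gaussian regression on $[0,1]^d$, with a function that is $k$-monotone and $r$-Hölder in each variable, we find the minimax risk up to constant factors for all fixed $k,d,r,B$, and for unrestricted sequential designs. If $r<k$, a second stage gives a polynomial gain. If $d<k$, two stages attain the sequential rate $(\log n/n)^{k/(2k+d)}$. If $d\ge k$ and $r<k$, every further stage improves the exponent, and only the last two stages contribute to the logarithmic factor.

## I. INTRODUCTION

A function of one variable is called $k$-monotone when its derivative of order $k-1$ is nondecreasing. The cases $k=1$ and $k=2$ are monotonicity and convexity. A basic question of shape constrained estimation is how much such information is worth. Lebair and Shen answered it for the sup-norm and an evenly spaced design [14], [15]. Over $k$-monotone functions of Hölder smoothness $r\in(k-1,k]$, the minimax rate is $(\log n/n)^{r/(2r+1)}$, just as it is without the constraint.

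The lower bound in [15] has an unusual feature. When $\gamma=r-k+1<1$, its hypotheses perturb only about $K^\gamma$ of the $K$ available subintervals, because a bounded increasing derivative cannot be steep in more places. A fixed design cannot profit from this sparsity. An experimenter who sees some data before placing the remaining points may be able to find the steep places. We ask how much can be gained in this way, and how many stages it takes.

Sequential sampling does not improve rates over unconstrained Hölder classes, although it helps with edges and spatially varying smoothness [3], [5], [12]. Multistage estimation of discontinuities is studied in [9], [13]. For noiseless data, Korneichuk showed that adaptive sampling helps for monotone Hölder functions [11]; see [7] for $L_p$ losses. The closest work on noisy data is that of Simchowitz, Jamieson, Suchow and Griffiths [17]. For univariate convex functions, they give function-specific sup-norm bounds for sequential sampling, matching up to logarithmic factors, and compare them with passive sampling. In the terms of this paper, their setting is $k=2$, $d=1$, with one stage or unlimited stages.

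We determine the minimax risk, including its logarithmic factor, for every order, dimension and fixed number of stages. Several ingredients have precedents. The upper bound uses adaptive dyadic approximation [2], and the principle that a shape constraint makes local bias observable [4], [6], [17]. The lower bound nests staircases like those of [15] inside one another and eliminates one stage at a time, in the spirit of [1].

Section II states the main result. Section III constructs the hypotheses, and Section IV constructs the sampling procedures. The proof is completed in Section V, and consequences are drawn in Section VI.

*Notation:* Constants $c,C>0$ may change from line to line and depend only on $k,d,r,L,\sigma$. Dependence on $B$ is displayed, except in the relation $\asymp$. We write $[i:j]$ for $\{i,\dots,j\}$, $|U|$ for volume, and $\mathrm{KL}$ for Kullback divergence. The $k$th forward difference with step $h$ in coordinate $i$ is $\Delta^k_{i,h}$. The space $\mathcal P$ consists of the polynomials of degree less than $k$ in each variable. The corner of a cube is its lowest vertex.

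## II. PROBLEM FORMULATION

Fix $k,d\in\mathbb N$, $r\in(k-1,k]$ and $L,\sigma>0$, all regarded as known. Put $\gamma:=r-k+1$ and $\Omega:=[0,1]^d$. Let $\mathcal F$ be the class of continuous $f:\Omega\to\mathbb R$ such that every function $g$ obtained by fixing all but one variable is $k-1$ times differentiable and satisfies

$$0\le g^{(k-1)}(y)-g^{(k-1)}(x)\le L(y-x)^\gamma,\qquad 0\le x\le y\le1. \tag{1}$$

For $d=1$ this is the class $\mathcal S_{k,H}(r,L)$ of [15]. For $k=1$ it is the Hölder class of multivariate isotonic regression.

We observe

$$y_i=f(x_i)+\sigma\xi_i, \tag{2}$$

where the $\xi_i$ are independent standard normal variables. In a *$B$-stage design*, the number and positions of the points in each stage are functions of the earlier stages and an independent random seed. Points may be repeated. The value $B=\infty$ means that the number of stages is unrestricted. Define

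$$\mathcal R_B(n):=\inf\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|_\infty,$$

where the infimum is over $B$-stage designs that never use more than $n$ observations, and over estimators $\hat f\in\mathcal F$.

Let $m:=2k+d-2$ and $\Sigma_j:=\sum_{i=1}^j m^{-i}$, so that $\Sigma_0=0$ and $1/\Sigma_\infty=m-1$. Set

$$\alpha_B:=\frac{r}{\gamma(2k+d)+(1-\gamma)/\Sigma_B},\qquad
\rho_B:=\begin{cases}\Sigma_2/\Sigma_B&\text{if }2\le B<\infty,\\ 1&\text{if }B\in\{1,\infty\}.\end{cases} \tag{3}$$

**Theorem II.1.** *Fix $k,d\in\mathbb N$, $r\in(k-1,k]$, $L,\sigma>0$ and $B\in\mathbb N\cup\{\infty\}$. In the model (2), as $n\to\infty$,*

$$\mathcal R_B(n)\asymp\left(\frac{\log n}{n}\right)^{\frac{k}{2k+d}}+\left(\frac{(\log n)^{\rho_B}}{n}\right)^{\alpha_B}. \tag{4}$$

*The lower bound also holds for estimators that are not required to lie in $\mathcal F$.*

The extreme exponents are $\alpha_1=r/(2r+d)$ and $\alpha_\infty=r/(3r+d-k)$. For $d=1$ and $r<k$, the theorem reads as follows. The column $B=1$ is the rate of [14], [15].

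| | $B=1$ | $2\le B<\infty$ | $B=\infty$ |
|---|---|---|---|
| $k=1$ | $(\log n/n)^{\frac r{2r+1}}$ | $\big((\log n)^{2/B}/n\big)^{\frac{Br}{3Br+1-r}}$ | $(\log n/n)^{\frac13}$ |
| $k\ge2$ | $(\log n/n)^{\frac r{2r+1}}$ | $(\log n/n)^{\frac k{2k+1}}$ | $(\log n/n)^{\frac k{2k+1}}$ |

Both halves of the proof use the same scales, which can be motivated as follows. The layers of thickness $au_{j-1}$ across which a derivative of order $k-1$ rises by $a$ fill a volume $O(u_{j-1})$. To locate them within $au_j$, one must resolve a signal of size $a(au_j)^{k-1}$ in each cube of side $au_j$. This takes about $a^{-(2k+d)}u_{j-1}u_j^{-m}$ observations. We equalize these costs over the stages, charging a logarithm to the last two.

Formally, let $B<\infty$, $u\in(0,1]$ and $\lambda\ge1$. Put $\ell_j:=\lambda$ for $j\ge B-1$ and $\ell_j:=1$ otherwise. Define $W$ and $u_0,\dots,u_B$ by

$$W:=\lambda^{\rho_B}u^{-1/\Sigma_B},\qquad u_0:=1,\qquad \ell_j\,u_{j-1}u_j^{-m}=W. \tag{5}$$

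The solution is $u_j=W^{-\Sigma_j}\prod_{i=1}^j\ell_i^{\,m^{i-j-1}}$, and the product lies in $[1,\lambda^2]$. Hence

$$u_B=u,\qquad u_j/u_{j-1}\le\lambda^2\,W^{-m^{-j}}. \tag{6}$$

For an accuracy $t$ and a side length $h\le t^{1/k}$, we will take

$$a:=th^{1-k},\qquad u:=h/a,\qquad \Psi_B(h):=a^{-(2k+d)}u^{-1/\Sigma_B}. \tag{7}$$

Then

$$\Psi_B(t^{1/k})=t^{-2-d/k},\qquad \Psi_B(t^{1/r})=t^{-1/\alpha_B}. \tag{8}$$

For fixed $t$, $\Psi_B(h)$ is proportional to $h^{e_B}$, where $e_B=k-d-k(1/\Sigma_B-m+1)$. Since $1/\Sigma_B>m-1$ and $1/\Sigma_2=m-1+1/(m+1)$,

$$e_B<0\ \text{ if } d\ge k,\qquad e_2>0\ \text{ if } d<k. \tag{9}$$

## III. CONSTRUCTION OF HYPOTHESIS FUNCTIONS

Inside a cube where the $k$th derivatives are large, we create a thin layer where they are much larger. Repeating this step gives a nested family of hypotheses.

### A. Construction of Auxiliary Functions

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that has compact support in $(0,1)^d$ and equals $1$ on $[\frac14,\frac34]^d$. Fix a smooth compactly supported $\beta\ge0$ on $\mathbb R$ that equals $1$ on $[0,d]$.

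For $0<w\le1/(4d)$, let $q(w):=\lfloor1/(4dw)\rfloor$. Let $G_w$ vanish near $-\infty$ and satisfy $G_w^{(k)}(s)=w^{-1}\beta(s/w)$. For $\theta\in[0:q(w)-1]$, put

$$\varphi_{w,\theta}(x):=\chi(x)\,G_w(x_1+\dots+x_d-d/2-\theta w).$$

The *cells of $\theta$* are the cubes $(\frac12,\dots,\frac12)+w(p+[0,1)^d)$, where $p\in\mathbb Z^d$, $p_1,\dots,p_{d-1}\in[0:q(w)-1]$ and $\sum_ip_i=\theta$. Each $\theta$ has $q(w)^{d-1}$ cells. As $\theta$ varies, we obtain $q(w)^d$ disjoint *potential cells*, all inside $[\frac14,\frac34]^d$.

The derivatives of $G_w$ of order less than $k$ are bounded on $[-2d,2d]$, uniformly in $w$. Leibniz's rule therefore gives a constant $C_1\ge2$ with the following properties.

- (P1) The partial derivatives of $\varphi_{w,\theta}$ of order less than $k$ are bounded by $C_1$, and those of order $k$ by $C_1/w$. Those of $\chi$ of order at most $k$ are bounded by $C_1$.
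- (P2) For each $i$, $\partial_i^k\varphi_{w,\theta}\ge-C_1$ everywhere, and $\partial_i^k\varphi_{w,\theta}=1/w$ on the cells of $\theta$.

### B. Construction of the Hypotheses

Choose a depth $J\ge0$ and side lengths $1\ge a=h_0>\dots>h_J$ such that

$$w_j:=h_j/h_{j-1}\le1/(4d),\qquad a\le h_J^\gamma. \tag{10}$$

For a cube $Q$ with corner $z$ and side $h$, write $\phi^Q(x):=ah^{k-1}\phi((x-z)/h)$.

Let $\mathcal Q_0$ consist of $\lfloor1/a\rfloor^d$ disjoint cubes of side $a$ in $\Omega$. For $j<J$, give each $Q\in\mathcal Q_j$ a label $\theta_Q\in[0:q(w_{j+1})-1]$. The *children* of $Q$ are the cells of $\theta_Q$, rescaled into $Q$, and $\mathcal Q_{j+1}$ is the set of all these children. Given $s_R\in\{-1,0,1\}$ for $R\in\mathcal Q_J$, define

$$f:=\epsilon\Bigg[\sum_{i=1}^d\frac{x_i^k}{k!}+\sum_{j=0}^{J-1}C_1^{-j-1}\sum_{Q\in\mathcal Q_j}\varphi^Q_{w_{j+1},\theta_Q}+C_1^{-J-1}\sum_{R\in\mathcal Q_J}s_R\chi^R\Bigg]. \tag{11}$$

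**Lemma III.1.** *There is $\epsilon_0>0$, independent of $J$ and the side lengths, such that $f\in\mathcal F$ whenever $0<\epsilon\le\epsilon_0$. The terms of $f$ attached to $Q\in\mathcal Q_j$ and its descendants are supported in $Q$, and their sum is bounded by $2\epsilon ah_j^{k-1}$.*

*Proof.* Call the sum over $\mathcal Q_j$ in the bracket, with its coefficient, layer $j$. Let $F_j$ be the polynomial plus the layers before $j$. We claim that $\partial_i^kF_j\ge0$ everywhere, and that $\partial_i^kF_j\ge C_1^{-j}a/h_j$ on the cubes of $\mathcal Q_j$.

This holds for $j=0$. By (P2), layer $j<J$ lowers $\partial_i^kF_j$ by at most $C_1^{-j}a/h_j$, and only on those cubes. On their children it adds $C_1^{-j-1}a/h_{j+1}$. The claim follows by induction. By (P1), layer $J$ also preserves nonnegativity.

In layer $j$, the derivatives of order $k-1$ are bounded by $C_1^{-j}a$, and those of order $k$ by $C_1^{-j}a/h_J$. Over a distance $\delta$, the derivatives of order $k-1$ of the sum of the layers thus change by at most $Ca\min\{1,\delta/h_J\}$. By (10) this is at most $C\delta^\gamma$, which gives (1) for small $\epsilon$. The last assertion follows from (P1) and $\sum_iC_1^{-i}\le2$. $\square$

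### C. Information in an Adaptive Sample

**Lemma III.2.** *Let $f=F+\sum_Qg_{Q,\omega_Q}$, where $F$ is fixed, the cubes $Q$ are disjoint, and each $g_{Q,\omega}$ is supported in $Q$ and bounded by $D$. Let the $\omega_Q$ be independent, with finitely supported laws $\pi_Q$. Observe any sequential design up to a bounded stopping time $T$, and let $N(Q)$ count its points in $Q$. Given the seed and the data, the $\omega_Q$ are independent, and their conditional laws $\pi'_Q$ satisfy*

$$\mathbb E\big[\mathrm{KL}(\pi_Q,\pi'_Q)\,\mathbf 1\{N(Q)\le\nu\}\big]\le2\nu D^2/\sigma^2\qquad\text{for all }\nu\ge0.$$

*Proof.* Each design point is a function of the seed and the earlier observations. The likelihood is therefore proportional to $\prod_Q\Lambda_Q(\omega_Q)$, where

$$\log\Lambda_Q(\omega)=-\sum_{i\le T,\ x_i\in Q}\frac{(y_i-F(x_i)-g_{Q,\omega}(x_i))^2}{2\sigma^2}.$$

This proves independence, with $\pi_Q'\propto\pi_Q\Lambda_Q$.

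Fix $Q$. Replace $T$ by the earlier of $T$ and the time of the $\lfloor\nu\rfloor$th observation in $Q$. On the original event $\{N(Q)\le\nu\}$, this leaves $\pi_Q'$ unchanged. Now

$$\mathrm{KL}(\pi_Q,\pi_Q')+\mathrm{KL}(\pi_Q',\pi_Q)=\sum_\omega(\pi'_Q(\omega)-\pi_Q(\omega))\log\Lambda_Q(\omega).$$

The right side has expectation $\sum_\omega\pi_Q(\omega)\,\mathbb E[\log\Lambda_Q(\omega_Q)-\log\Lambda_Q(\omega)]$. With $\delta_i:=(g_{Q,\omega_Q}-g_{Q,\omega})(x_i)$, the difference in brackets equals

$$\sum_{i\le T}\Big(\frac{\delta_i^2}{2\sigma^2}+\frac{\delta_i\xi_i}{\sigma}\Big).$$

The martingale part has mean zero. At most $\nu$ of the $\delta_i$ are nonzero, and $|\delta_i|\le2D$. $\square$

The next lemma is a multiple testing bound of the kind used in [17].

**Lemma III.3.** *Let $\psi_1,\dots,\psi_M$ be continuous functions supported in disjoint cubes, each of sup-norm $D$. Suppose that $M$ exceeds an absolute constant and $128\,nD^2\le\sigma^2M\log M$. Under any sequential design with at most $n$ points, every estimator has maximal risk at least $D/4$ over the functions $F+\sum_is_i\psi_i$, $s\in\{\pm1\}^M$.*

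*Proof.* Draw the signs uniformly, and let $\kappa_i$ be the divergence of Lemma III.2 for sign $i$. At least half of the cubes receive at most $2n/M$ points. By that lemma, the sum of the $\kappa_i$ over these cubes has mean at most $4nD^2/\sigma^2$. So with probability at least $1/2$, at least $M/4$ indices satisfy

$$\kappa_i\le32nD^2/(\sigma^2M)\le\tfrac14\log M.$$

If $p$ is the smaller posterior probability of sign $i$, then $\kappa_i=-\frac12\log(4p(1-p))$. These indices thus have $p\ge M^{-1/2}/4$. By conditional independence, any guess of all the signs then succeeds with conditional probability at most $e^{-\sqrt M/16}\le1/2$. An estimate with error less than $D$ determines all the signs. $\square$

## IV. CONSTRUCTION OF THE SAMPLING PROCEDURES

### A. Local Structure of $k$-Monotone Functions

For $z\in\Omega$ and $h>0$, let $G(z,h):=z+h[-4k-2:4k+2]^d$. If $G(z,h)\subset\Omega$, define the *amplitude*

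$$A(z,h):=h^{1-k}\max\Delta^k_{i,h}f(y),$$

where the maximum is over all differences whose nodes lie in $G(z,h)$. Otherwise put $A(z,h):=\infty$.

For a dyadic cube $Q$ with corner $z$ and side $h$, write $A(Q):=A(z,h)$. Let $\mathcal I_Qf\in\mathcal P$ interpolate $f$ at the nodes $z+(h/k)[0:k-1]^d$.

**Lemma IV.1.** *There are constants $C$ and $C_0\ge1$ such that the following hold for all $f\in\mathcal F$.*

*(i) On a dyadic cube $Q$ of side $h$, $|f-\mathcal I_Qf|\le Ch^{k-1}\min\{A(Q),h^\gamma\}$.*

*(ii) If $h'\le h/2$ and $\|z'-z\|_\infty\le h$, then $A(z',h')\le C_0A(z,h)$. In particular, $A(Q')\le C_0A(Q)$ for dyadic cubes $Q'\subset Q$.*

*(iii) For $0<b\le1$, the dyadic cubes of side $h$ with $A(Q)\ge b$ have total volume at most $Ch/b$.*

*Proof.* For a univariate $k$-monotone $g$, the quantity $h^{1-k}\Delta_h^{k-1}g(y)$ is an average of $g^{(k-1)}$ over $[y,y+(k-1)h]$. Therefore

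$$0\le h^{1-k}\Delta_h^kg(y)\le g^{(k-1)}(y+kh)-g^{(k-1)}(y). \tag{12}$$

Suppose $A:=A(z,h)<\infty$, and rescale so that $z=0$ and $h=1$. A function on the grid whose $k$th coordinate differences all vanish is the restriction of an element of $\mathcal P$. By equivalence of norms in finite dimensions, some $P\in\mathcal P$ satisfies $|f-P|\le CA$ on the grid. The function $f-P$ is still $k$-monotone in each variable.

Let $g$ be univariate and $k$-monotone, and let $x\in[j,j+1]$ for an integer $j$. The remainder of interpolation at $k$ nodes $z_i$ is a nonnegative divided difference times $\prod_i(x-z_i)$. So $g(x)$ lies above the interpolant at $[j-k+1:j]$ and below the interpolant at $[j-k+2:j+1]$. Applying this in each variable in turn gives $|f-P|\le CA$ on $[-3k-2,3k+2]^d$. Moreover,

$$\Delta_1^{k-1}g(x-k+1)\le g^{(k-1)}(x)\le\Delta_1^{k-1}g(x).$$

Undoing the scaling, we find that for $\|x-z\|_\infty\le(2k+2)h$,

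$$|(f-P)(x)|\le Ch^{k-1}A,\qquad|\partial_i^{k-1}(f-P)(x)|\le CA. \tag{13}$$

The operator $\mathcal I_Q$ is bounded in the sup-norm and reproduces $\mathcal P$, so (13) gives the first bound in (i). It is also a product of $d$ bounded univariate interpolation operators, each with error at most $Ch^r$ on $f$ by the Hölder condition. This gives the second bound.

In (ii), the grid $G(z',h')$ lies in the region of (13), so (12) applied to $f-P$ proves the claim.

For (iii), the normalized differences along any line of $h\mathbb Z^d\cap\Omega$ telescope to at most $L$. There are at most $Ch^{1-d}$ lines, and each difference belongs to at most $C$ grids. The finite amplitudes therefore sum to at most $Ch^{1-d}$. At most $Ch^{1-d}$ cubes have infinite amplitude. $\square$

### B. Tests and the Estimator

We first show that it is enough to control the expected sample size.

**Lemma IV.2.** *Let $S:(0,t_0]\to[1,\infty)$ satisfy $S(2t)\le S(t)/4$, where $t_0<1$. Suppose that for each $t\le t_0$ there is a $B$-stage procedure such that, for all $f\in\mathcal F$:*

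- *(C1) its expected number of observations is at most $S(t)$;*
- *(C2) its output satisfies $\mathbb P(\|\hat f-f\|_\infty>Ct)\le t^2$.*

*Then $\mathcal R_B(n)\le C't$ whenever $t\le t_0$ and $n\ge C'S(t)$, where $C'$ may also depend on $t_0$.*

*Proof.* Take one extra observation at each node of $\mathcal I_\Omega$, and let $\tilde P$ be their interpolant. By Lemma IV.1(i), $Z:=\|f-\tilde P\|_\infty$ satisfies $\mathbb EZ^2\le C$. Clip $\hat f$ pointwise to $[\tilde P-1/t,\tilde P+1/t]$. The error is then at most $Z+1/t$, and it has not increased if $Z\le1/t$. The clipped estimator thus has expected error at most $Ct$.

Run independent copies of the clipped procedure in parallel, at the accuracies $2^it\le t_0$, $i\ge0$. Abort copy $i$ if it is about to exceed $2^{-i/2}S(t)$ observations. By Markov's inequality, this has probability at most $C2^{-3i/2}$. Report the output of the first copy that is not aborted. If all are aborted, report an independent copy of $\tilde P$.

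At most $CS(t)$ observations are used. Copy $i\ge1$ is reported only if copy $i-1$ is aborted. By independence, the expected error is at most

$$C\sum_{i\ge0}2^{-3i/2}2^it+C(t/t_0)^{3/2}\le C't.$$

Finally, replace the output by the first element of a countable dense subset of $\mathcal F$ whose distance to it is within $t$ of the minimum. This at most doubles the error and adds $t$. $\square$

For the rest of this section, $t$ is small, $\lambda:=\log(1/t)$ and $K:=4+(d+k)/r$.

Let $Q$ be a dyadic cube of side $h$, and let $b\le1$ and $v\ge1$. The test $T(Q,b,v)$ averages fresh observations at each grid point and accepts if the resulting estimate of $A(Q)$ is at least $3b/2$. It accepts without sampling if the grid leaves $\Omega$. With at most $Cvb^{-2}h^{2-2k}$ observations, the Gaussian tail bound gives

$$\mathbb P(\text{reject})\le e^{-v}\ \text{ if }A(Q)\ge2b,\qquad\mathbb P(\text{accept})\le e^{-v}\ \text{ if }A(Q)<b. \tag{14}$$

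For the analysis, we regard the outcomes of all potential tests as drawn in advance.

Let $h_-$ be the largest dyadic side length not exceeding $t^{1/r}$. Let $h_+\in[h_-,t^{1/k}]$ be a dyadic side length to be chosen. A cube of side $h\in(h_-,h_+]$ is *heavy* if $A(Q)\ge th^{1-k}$. These thresholds are at most $Ct^{\gamma/r}$, and so are small.

To *measure* a cube of side $h$, run $T(Q,th^{1-k},K\lambda)$. Also estimate $f$ within $t$ at the nodes of $\mathcal I_Q$, with failure probability at most $t^K$. This takes at most $C\lambda t^{-2}$ observations. A measured cube is *certified* if its test rejects or its side is $h_-$. At each $x$, let $\hat f$ be the estimated interpolant of the largest certified cube containing $x$, or zero if there is none.

Each procedure below involves at most $t^{-d/r-1}$ potential tests and measurements. Let $\mathcal E$ be the event that all node estimates are accurate and no test with $v\ge K\lambda$ makes either error in (14). Then $\mathbb P(\mathcal E)\ge1-t^2$. Consider the condition

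- (C3) on $\mathcal E$, all cubes of side $h_+$ and all dyadic children of heavy cubes are measured.

Condition (C3) implies (C2). Indeed, descend through the cubes containing $x$, starting at side $h_+$, until one is not heavy or has side $h_-$. On $\mathcal E$, that cube is measured and certified. By Lemma IV.1(i), every certified cube gives an error of at most $Ct$ on $\mathcal E$.

### C. Searching for Heavy Cubes

Fix a dyadic $h\in(h_-,h_+]$, and take $a,u$ from (7). Write $\langle s\rangle$ for the least dyadic side length that is at least $as$. If $b\ge ca$, then applying $T(\cdot,b,v)$ to all cubes of side $\langle s\rangle$ in a set $U$ costs at most

$$Cv\,|U|\,a^{-(2k+d)}s^{-m}. \tag{15}$$

Measuring all cubes of side $h/2$ in $U$ obeys the same bound with $v=\lambda$ and $s=u$.

A *search* uses $B-1$ stages to produce a set $V$ that, on $\mathcal E$, contains every heavy cube of side $h$. In stage $B$, it measures all cubes of side $h/2$ in $V$. Put $b:=a/(2C_0)$. By Lemma IV.1(ii), every cube containing a heavy cube of side $h$ has amplitude at least $2b$. Note also that $\lambda t^K\le u$.

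**Lemma IV.3.** *For $2\le B\le\lambda$, there is a search with expected cost at most $CB\lambda\Psi_B(h)$.*

*Proof.* Put $s_j:=u^{\Sigma_j/\Sigma_B}$ and $U_0:=\Omega$. In stage $j<B$, apply $T(\cdot,b,K\lambda)$ to the cubes of side $\langle s_j\rangle$ in $U_{j-1}$. Let $U_j$ be the union of those accepted, and let $V:=U_{B-1}$. On $\mathcal E$, no heavy cube is lost.

By (14) and Lemma IV.1(iii), $\mathbb E|U_j|\le Cs_j+t^K\le Cs_j$. Since $m\Sigma_j-\Sigma_{j-1}=1$, we have $s_{j-1}s_j^{-m}=u^{-1/\Sigma_B}$. By (15), each stage has expected cost at most $C\lambda\Psi_B(h)$. $\square$

This search pays a logarithm in every stage. To avoid that, we let the early stages make mistakes. We also keep larger and more reliable sets, sampled more coarsely, from which stage $B-1$ recovers whatever was missed.

**Lemma IV.4.** *Fix $B\ge3$ and $\eta>0$. If $u\le t^\eta$ and $t$ is sufficiently small, there is a search with expected cost at most $C_B\lambda^{\rho_B}\Psi_B(h)$.*

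*Proof.* Take $W$ and $u_j$ from (5). Put $I:=\lceil\log_2\lambda\rceil$ and $b':=b/(2C_0)$. For $i\in[0:I]$ and $j\in[1:B-1]$, set

$$v_i:=K2^i,\qquad h_{j,i}:=\langle4^{ji}u_j\rangle.$$

By (6), $4^{BI}u_j\le u_{j-1}$ for all $j\le B$ when $t$ is small. Thus every side used in a stage is at most every side used earlier, and all the $h_{j,i}$ lie in $[h,1]$. Let $Q_{j,i}(x)$ be the cube of side $h_{j,i}$ containing $x$.

(1) *The procedure.* Put $U_{0,i}:=\Omega$. In stage $j\le B-2$, for each $i$, apply $T(\cdot,b',v_i)$ to the cubes of side $h_{j,i}$ in $U_{j-1,i}$. Define

$$U_{j,i}:=\{x\in U_{j-1,i}: Q_{j,i'}(x)\text{ is accepted for all }i'\ge i\}.$$

These sets increase with $i$, so all tests in this definition are actually performed.

In stage $B-1$, for each $i$, apply $T(\cdot,b,v_I)$ to the cubes of side $h_{B-1,i}$ in $U_{B-2,i}$. Let $V$ be $U_{B-2,I}$ with the cubes rejected in this stage removed. A point is excluded from $V$ only by a test with $v=v_I\ge K\lambda$. So on $\mathcal E$, $V$ contains all heavy cubes of side $h$.

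(2) *The volume of $U_{j,i}$.* For given $x$, let $i'\ge i$ be the first index with $A(Q_{j,i'}(x))\ge b'$, and put $i'=I+1$ if there is none. If $i'>i$, then (14), applied at index $i'-1$, gives $\mathbb P(x\in U_{j,i})\le e^{-v_{i'-1}}$. By Lemma IV.1(iii),

$$\mathbb E|U_{j,i}|\le C4^{ji}u_j+C\sum_{i'>i}4^{ji'}u_je^{-v_{i'-1}}+t^K\le C_B4^{ji}u_j.$$

By (15), (5) and $m\ge1$, each stage $j\le B-1$ has expected cost at most

$$C_B\,a^{-(2k+d)}\sum_i2^i\ell_j\,4^{(j-1)i}u_{j-1}(4^{ji}u_j)^{-m}\le C_B\,a^{-(2k+d)}W.$$

(3) *The volume of $V$.* Fix $x$ and $i$. Consider the event that $x\in V$ and that $i$ is the least index with $x\in U_{B-2,i}$. On this event, $Q:=Q_{B-1,i}(x)$ is tested and accepted. If $A(Q)<b$, the event therefore has probability at most $t^K$.

If $A(Q)\ge b$, Lemma IV.1(ii) shows that all the cubes $Q_{j,i'}(x)$ with $j\le B-2$ have amplitude at least $2b'$. For $i\ge1$, the event requires $x\notin U_{B-2,i-1}$, which has probability at most $B\sum_{i'\ge i-1}e^{-v_{i'}}$. Integrating over $x$ and using Lemma IV.1(iii),

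$$\mathbb E|V|\le(I+1)t^K+C_Bu_{B-1}\Big(1+\sum_{i\ge1}4^{(B-1)i}e^{-v_{i-1}}\Big)\le C_Bu_{B-1}.$$

Stage $B$ therefore also has expected cost at most $C_Ba^{-(2k+d)}W=C_B\lambda^{\rho_B}\Psi_B(h)$. $\square$

By Lemma IV.1(iii), there are at most $Ch^{k-d}/t$ heavy cubes of side $h$. When $d=k$, summing this bound over $h$ loses a logarithm, which the next lemma removes.

**Lemma IV.5.** *If $d=k\ge2$, the total number of heavy cubes is at most $C/t$.*

*Proof.* For a cube $Q$ with corner $z$ and side $h_Q$, let $Q^+:=z+(8k+5)h_Q[-1,1]^d$. At most $Ch_-^{1-d}\le C/t$ cubes of side greater than $h_-$ have $Q^+\not\subset\Omega$. We discard these.

On each axis-parallel line $l$, let $\nu_l$ be the Stieltjes measure of the derivative of order $k-1$ along $l$. Its mass is at most $L$. For heavy $Q$, define

$$\mathcal L_Q:=\{l:\nu_l(Q^+)\ge th_Q^{1-k}/C_0\}.$$

For every $z'\in Q$, Lemma IV.1(ii) gives $A(z',2h_Q)\ge th_Q^{1-k}/C_0$. By (12), one of the boundedly many lines of $G(z',2h_Q)$ belongs to $\mathcal L_Q$. Integrating over $z'$ shows that $\mathcal L_Q$ has $(d-1)$-dimensional measure at least $ch_Q^{d-1}$. The number of remaining heavy cubes is thus at most

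$$C\int\sum_{Q:\ l\in\mathcal L_Q}h_Q^{1-d}\,dl.$$

Fix $l$ and list the cubes in this sum by increasing size. Select a cube if its $Q^+$ is disjoint from those already selected. Every listed $Q$ then has $Q^+\cap R^+\ne\emptyset$ for some selected $R$ with $h_R\le h_Q$. For each $R$, at most $C$ cubes of each size do so. Since $d=k\ge2$, a geometric sum gives

$$\sum_Qh_Q^{1-d}\le C\sum_Rh_R^{1-k}\le\frac Ct\sum_R\nu_l(R^+)\le\frac Ct.\qquad\square$$

## V. PROOF OF THE MAIN RESULT

### A. The Lower Bound

**Case 1: unrestricted designs.** Use (11) with $J=0$, $a=(\log n/n)^{1/(2k+d)}$ and all $s_R=\pm1$. There are $M\asymp a^{-d}$ bumps of height $D\asymp\epsilon a^k$. Then $nD^2/M\le C\epsilon^2\log n$ and $\log M\ge c\log n$. For a small fixed $\epsilon$, Lemma III.3 gives the first term of (4) for every $B$. If $\gamma=1$, that term dominates and we are done.

If $\gamma<1$, use $J=1$, $h_1=(\log n/n)^{1/(3r+d-k)}$, $a=h_1^\gamma$ and fixed labels. Now $M\asymp h_1^{1-d-\gamma}$ and $D\asymp\epsilon h_1^r$, so again $nD^2/M\le C\epsilon^2\log n$. Lemma III.3 gives the second term for $B=\infty$.

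**Case 2: $B<\infty$ and $\gamma<1$.** Put

$$\lambda:=\log n,\qquad t:=(\lambda^{\rho_B}/n)^{\alpha_B},\qquad h:=t^{1/r}.$$

Take $a=h^\gamma$ and $u$ from (7), take $u_j$ from (5), and let $h_j:=au_j$. By (8), $W=na^{2k+d}$. By (6), condition (10) holds with $J=B$ for large $n$. Let $\epsilon:=C_2^{-B}$, where $C_2$ is a sufficiently large constant.

We put a prior on (11). The labels are independent and uniform. In each $Q\in\mathcal Q_{B-1}$, choose one child $R_Q$ uniformly and give it a uniform sign. All other $s_R$ are zero.

Let $M_j$ be the cardinality of $\mathcal Q_j$, which is not random, and let $q_j:=q(w_j)$. Put $n_0:=0$ and $n_j:=n/(M_{j-1}q_j^d)$. Since $M_{j-1}q_j^d\ge C^{-B}a^{-d}u_{j-1}u_j^{-d}$, (5) gives

$$n_j(ah_j^{k-1})^2\le C^B\ell_j,\qquad j\in[1:B]. \tag{16}$$

Let $N_j(U)$ count the points that stages $1,\dots,j$ place in $U$. Let $\mathcal H_j$ be the $\sigma$-field generated by the seed, the data from those stages, and the labels in $\mathcal Q_0,\dots,\mathcal Q_{j-1}$. It determines both $\mathcal Q_j$ and $N_{j+1}$.

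For $Q\in\mathcal Q_j$ with $j<B$, let $\omega_Q$ collect all random choices made in $Q$ and its descendants. Let $\kappa_j(Q):=\mathrm{KL}(\pi_Q,\pi_Q')$, where $\pi_Q$ is the prior law of $\omega_Q$ and $\pi'_Q$ is its law given $\mathcal H_j$. In particular, $\kappa_0=0$.

Using independent randomness, draw $Q_0$ uniformly from $\mathcal Q_0$, and draw $Q_{j+1}$ uniformly from the children of $Q_j$. Given $f$ and all the data, $Q_j$ is uniform on $\mathcal Q_j$. Put $\Gamma:=40B$. Apply Lemma III.2 conditionally on the labels of the levels before $j$. With Lemma III.1 and (16), it gives

$$\mathbb E\big[\kappa_j(Q_j)\mathbf 1\{N_j(Q_j)\le\Gamma^2n_j\}\big]\le C^B\epsilon^2\ell_j. \tag{17}$$

(1) *The design advances by only one level in each stage.* Let $p_j:=\mathbb P(N_j(Q_j)>\Gamma^2n_j)$, so that $p_0=0$. Fix $j\le B-2$, for which $\ell_j=1$.

Since $Q_j$ is uniform, $N_{j+1}(Q_j)\le\Gamma n/M_j$ except with probability $1/\Gamma$. When this inequality holds, at most a fraction $1/\Gamma$ of the potential cells $R$ of $Q_j$ satisfy $N_{j+1}(R)>\Gamma^2n_{j+1}$. The set of such cells is determined by $\mathcal H_j$ and $Q_j$.

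Under the prior, $Q_{j+1}$ is uniform on the potential cells of $Q_j$. By Pinsker's inequality, its law given $\mathcal H_j$ and $Q_j$ is within $\sqrt{\kappa_j(Q_j)/2}$ of uniform in total variation. Hence (17) yields

$$p_{j+1}\le p_j+2/\Gamma+C^B\epsilon.$$

For large $C_2$, it follows that $p_{B-1}\le1/10$.

(2) *Many cubes remain uncertain before the last stage.* Call $Q\in\mathcal Q_{B-1}$ *uncertain* if

$$\kappa_{B-1}(Q)\le\epsilon\lambda\qquad\text{and}\qquad N_B(Q)\le10n/M_{B-1}.$$

By (17) and Markov's inequality, $Q_{B-1}$ fails to be uncertain with probability at most $p_{B-1}+C^B\epsilon+1/10\le1/4$. So with probability at least $1/2$, at least half of the cubes are uncertain. This event belongs to $\mathcal H_{B-1}$.

(3) *The last stage misses a sign.* Condition on $\mathcal H_{B-1}$. After stage $B$, reveal all the positions $R_Q$ to the estimator, which can only help it. The pairs formed by $\omega_Q$ and the last-stage data in $Q$ are independent over $Q$. The best probability of recovering all the signs is therefore $\prod_Q(1-\delta_Q)$, where $\delta_Q$ is the Bayes error for the sign in $Q$.

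Identify $\omega_Q$ with its position and sign $(R,s)$. Its prior is uniform on $2q_B^d$ values. Let $P_{R,s}$ be the law of the last-stage data in $Q$. The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ [18, Lemma 2.6] gives

$$\delta_Q\ge\frac12\sum_R\min_s\pi'_Q(R,s)\,e^{-\mathrm{KL}(P_{R,+},P_{R,-})}. \tag{18}$$

Let $Q$ be uncertain. At least three quarters of its potential cells have $N_B(R)\le40n_B$. For these, (16) bounds the divergence in (18) by $C^B\epsilon^2\lambda\le\epsilon\lambda$. Also,

$$\sum\pi_Q\log_+(\pi_Q/\pi_Q')\le\kappa_{B-1}(Q)+1\le\epsilon\lambda+1.$$

By Markov's inequality, $\pi'_Q\ge e^{-8(\epsilon\lambda+1)}\pi_Q$ outside a set of prior mass at most $1/8$. This bound thus holds for both signs at three quarters of the cells or more. At least half of the cells have both properties, so (18) gives $\delta_Q\ge cn^{-9\epsilon}$.

Finally, $M_{B-1}\ge\lfloor1/a\rfloor^d\ge n^c$. For large $C_2$ and $n$, the event in (2) therefore implies $\prod_Q(1-\delta_Q)\le1/2$. Once the positions are revealed, an estimate with error less than $\epsilon C_1^{-B-1}t$ determines all the signs. We conclude that

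$$\mathcal R_B(n)\ge C^{-B}\big((\log n)^{\rho_B}/n\big)^{\alpha_B}. \tag{19}$$

This holds whenever (10) holds and $n$ exceeds a constant independent of $B$. Neither case used the restriction $\hat f\in\mathcal F$.

### B. The Upper Bound

Let $\lambda=\log(1/t)$ again. By Lemma IV.2, it suffices to obtain (C1) and (C2) with

$$S(t)=C_B\big(\lambda t^{-2-d/k}+\lambda^{\rho_B}t^{-1/\alpha_B}\big).$$

Unless stated otherwise, $h_+$ is the largest dyadic side length not exceeding $t^{1/k}$.

**Case 1: $B=1$ or $\gamma=1$.** Take $h_+=h_-$ and measure all cubes of this side. The cost is at most $C\lambda t^{-2-d/r}$, as required. From now on, $\gamma<1$.

**Case 2: $B=2$, or $B>2$ and $d<k$.** Run the two-stage searches of Lemma IV.3 in parallel for all $h$, and measure all cubes of side $h_+$. Then (C3) holds. By (9), the costs of the searches form a geometric series with ratio different from one. By (8), the total is at most $C\lambda t^{-2-d/k}$ if $d<k$, and at most $C\lambda t^{-1/\alpha_2}$ if $d\ge k$.

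**Case 3: $3\le B<\infty$ and $d\ge k$.** By (8) and (9), $1/\alpha_B>2+d/k$. Choose $\eta>0$ so that

$$(1+\eta)/k<1/r\qquad\text{and}\qquad 2+d(1+\eta)/k<1/\alpha_B.$$

Let $h_+$ be the largest dyadic side length not exceeding $t^{(1+\eta)/k}$. Measuring all cubes of side $h_+$ costs at most $C_Bt^{-1/\alpha_B}$. Every $h\le h_+$ has $u\le t^\eta$, so we may run the searches of Lemma IV.4 in parallel. Then (C3) holds. By (8) and (9), their total expected cost is at most $C_B\lambda^{\rho_B}t^{-1/\alpha_B}$.

**Case 4: $B=\infty$ and $d\ge\max\{k,2\}$.** Measure all cubes of side $h_+$, and recursively measure the dyadic children of each uncertified cube. Then (C3) holds. An uncertified cube is heavy or was wrongly accepted, and the expected number wrongly accepted is at most one.

The number of heavy cubes is at most $Ct^{-1-(d-k)/r}$. For $d>k$ this follows by summing $Ch^{k-d}/t$ over $h$, and for $d=k$ it is Lemma IV.5. Each measurement costs at most $C\lambda t^{-2}$, and $1/\alpha_\infty=3+(d-k)/r$. This gives (C1).

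**Case 5: $B=\infty$ and $d=k=1$.** We use noisy binary search [10], in the high-probability form of [8]. Suppose that coins have unknown success probabilities $\pi_0\le\dots\le\pi_N$, with $\pi_0\le\frac12\le\pi_N$, and let $t,\delta<1/4$. With at most $Ct^{-2}\log(N/\delta)$ adaptive tosses, one can find, with probability at least $1-\delta$, an index $i$ such that $\pi_i\le\frac12+t$ and $\pi_{i+1}\ge\frac12-t$.

Estimate $f(0)$ and $f(1)$ within $t$ by sample means $\hat y_0$ and $\hat y_1$, with failure probability at most $t^4$. Consider the levels $\tau\in t\mathbb Z\cap[\hat y_0+t,\hat y_1-t]$. There are at most $C/t$ of them, both in expectation and when the two estimates are accurate.

An observation at $ih_-$ exceeds $\tau$ with probability $\Phi((f(ih_-)-\tau)/\sigma)$, where $\Phi$ is the normal distribution function. This is nondecreasing in $i$, and consecutive grid values of $f$ differ by at most $Lt$. Binary search with $\delta=t^4$ thus finds a point $x_\tau$ with $|f(x_\tau)-\tau|\le Ct$. Put

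$$\hat f(x):=\max\big(\{\hat y_0\}\cup\{\tau:x_\tau\le x\}\big).$$

With probability at least $1-t^2$, all these steps succeed. Monotonicity then gives $\hat f\le f+Ct$. Every level $\tau<f(x)-Ct$ has $x_\tau<x$, so also $\hat f\ge f-Ct$, after enlarging $C$. This proves (C2). The expected cost is at most $C\lambda t^{-3}$, which proves (C1).

The proof of Theorem II.1 is complete. $\square$

## VI. IMPLICATIONS AND EXTENSIONS

The theorem decides when a bounded number of stages is as good as unrestricted sampling.

**Corollary VI.1.** *If $r=k$, one stage attains the order of $\mathcal R_\infty(n)$. If $r<k$ and $d<k$, two stages are necessary and sufficient. If $r<k$ and $d\ge k$, then for each finite $B$ the ratio $\mathcal R_B(n)/\mathcal R_{B+1}(n)$ grows at least as a positive power of $n$.*

*Proof.* If $r=k$, then $\alpha_B=k/(2k+d)$ and $\rho_B\le1$. If $r<k$, then $\alpha_B$ is strictly increasing and $\alpha_1<k/(2k+d)$. By (8) and (9), $\alpha_2>k/(2k+d)$ when $d<k$, whereas $\alpha_B<k/(2k+d)$ for all finite $B$ when $d\ge k$. $\square$

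In the last regime, with $d\ge2$, it takes $(1+o(1))\log\log n/\log m$ stages to come within a power of $\log n$ of the sequential risk. A similar doubly logarithmic count appears for batched bandits [16].

**Corollary VI.2.** *Let $r<k$ and $d\ge\max\{k,2\}$, and let $B$ depend on $n$.*

*(i) If $m^B\ge\log n$, then $\mathcal R_B(n)\le(\log n)^C\mathcal R_\infty(n)$ for large $n$.*

*(ii) If $m^B\le\log n/(\log\log n)^2$, then $\mathcal R_B(n)/\mathcal R_\infty(n)$ eventually exceeds every fixed power of $\log n$.*

*Proof.* Here $m\ge2$ and $1/\Sigma_B-(m-1)=(m-1)/(m^B-1)$. So $\alpha_\infty-\alpha_B$ lies between $cm^{-B}$ and $Cm^{-B}$.

For (i), at accuracy $t$ use Lemma IV.3 with $\lceil\log_m\lambda\rceil$ stages, for each of the at most $C\lambda$ values of $h$. The total expected cost is at most $C\lambda^3t^{-1/\alpha_\infty}$. Now apply the construction of Lemma IV.2. It uses only accuracies above $1/n$, and hence at most $B$ stages.

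For (ii), Case 2 of Section V-A has $W\ge n^c$ uniformly in $B$. By (6),

$$w_j\le(\log n)^2\exp\big(-c(\log\log n)^2\big),$$

so (10) holds for large $n$. By (19), the ratio is at least $\exp\big(c(\log\log n)^2-C\log\log n\big)$. $\square$

Constraints of order lower than $k$ are also considered in [15]. These give no gain in rate, however many stages are used.

**Corollary VI.3.** *Keep the Hölder bound $|g^{(k-1)}(y)-g^{(k-1)}(x)|\le L|y-x|^\gamma$. Either drop $k$-monotonicity, or replace it by $p$-monotonicity in each variable for some $p\in[1:k-1]$. The minimax risk is then of order $(\log n/n)^{r/(2r+d)}$ for every $B\in\mathbb N\cup\{\infty\}$.*

*Proof.* Lemma IV.2 and Case 1 of Section V-B use only the Hölder bound, which proves the upper bound.

For the lower bound, put $h=(\log n/n)^{1/(2r+d)}$ and take $\lfloor1/h\rfloor^d$ disjoint cubes of side $h$, with corners $z$. Use the bumps $\epsilon C_1^{-1}h^r\chi((\cdot-z)/h)$. Take $F=\epsilon\sum_ix_i^p/p!$, or $F=0$ in the unconstrained case. For small $\epsilon$, every choice of signs satisfies the Hölder bound. It also satisfies the constraint, because $h^{r-p}\le1$. Lemma III.3 applies. $\square$

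## VII. CONCLUSION

For coordinatewise $k$-monotone Hölder functions observed in Gaussian noise, we have determined the sup-norm minimax risk up to constants, for each fixed number of stages and for unrestricted sequential designs. When $r<k$, the constraint leaves the one-stage rate unchanged but improves the rate polynomially as soon as a second stage is allowed. Exact constants, procedures that do not know $r$, and a growing number of stages in the case $k=d=1$ are not treated here.
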